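# A Short Proof of the DS2 Bound for Parallel Channels and of the Optimality of Its Tilting Measures

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper gives a short, self-contained proof of the generalized DS2 bound of Sason and Goldenberg. The bound applies to binary linear block codes (or ensembles) under maximum-likelihood (ML) decoding, when the coded bits are assigned independently at random to parallel memoryless, binary-input and output-symmetric channels. Both the bound and the optimality of its tilting measures are obtained from one form of Hölder's inequality, with no split weight enumerators and no differentiation. The optimization refers to a fixed Hamming weight and fixed parameters of the bound, and assumes that a certain moment of the likelihood ratio is positive and finite; otherwise there is nothing to optimize. Under this assumption, and for weights strictly between zero and the block length, we also show that the implicit equations for the measures have exactly one solution, and that a fixed-point iteration converges to it.**

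## I. INTRODUCTION

In block fading, puncturing and multi-carrier transmission, different bits of a codeword see different channels. Liu et al. [5] made this situation tractable by assigning the bits to the channels at random, so that the ML decoding error probability can be bounded through the distance spectrum alone. For this model, Sason and Goldenberg [6, Theorem 1] generalized the second version of the Duman and Salehi (DS2) bound [2], [9], and identified the tilting measures which minimize it for each Hamming weight. That theorem is the subject of this paper.

Its original proof is given in [7, Section 3]. It fixes an assignment, expands the bound in split weight enumerators, averages over the assignments by a second use of Jensen's inequality, and evaluates the resulting multinomial sums. The tilting measures are then found by calculus of variations, a method which is also used in later work [4, Appendix C]. Since a variational condition only locates stationary points, this route also needs arguments that such a point exists and is a global minimum.

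Our proof has two parts. For the bound, we regard the channel index as part of the output. One application of Hölder's inequality then handles the noise, the assignment and the choice of the code together. For the optimization, we apply the same inequality to the ratio between an arbitrary tilting measure and the proposed one. The implicit equations of [6] are exactly what allows the inequality of arithmetic and geometric means to dispose of the leftover factors. This gives global optimality directly, and the intermediate value theorem provides a solution of the equations.

The first part combines known ideas. It starts from Gallager's bound on the indicator of an error [3], and its Hölder step is the single-channel DS2 argument in the un-normalized form of [1], [9]. Adjoining a known state to the output is customary for interleaved fading channels (see, e.g., [8]). The second part is the main simplification, and we are not aware of its appearance elsewhere, although it has relatives. Certifying an optimal output distribution by Hölder's inequality is a familiar device, related to Sibson's identity [10]. For a single channel and the parameters of the Shulman-Feder bound, the identity $b_k+ka_k=\Phi(k)$ used below appears, differently normalized, in [11, Eq. (33)].

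Section II fixes the model and the notation. Section III-A states and proves the theorem. Sections III-B and III-C contain by-products which the proof does not need: the evaluation of the optimized bound, and its relation to the 1961 Gallager bound. The optimization of the latter bound and the attainable channel regions in [6] are not treated here.

## II. PRELIMINARIES

### A. System Model

There are $J$ independent memoryless, binary-input and output-symmetric (MBIOS) channels, with transition probabilities satisfying $p(y|1;j)=p(-y|0;j)$. For continuous outputs, sums over $y$ stand for integrals. Each bit of a binary linear code $\mathcal C$ of length $n$ is sent over channel $j$ with probability $\alpha_j>0$, independently of the other bits, and the ML decoder knows the assignment. The code may be drawn from an ensemble, independently of the assignment and the noise. We write $P_{\rm e}$ for the average block error probability, and $A_h$ for the average number of codewords of Hamming weight $h$.

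All probabilities and expectations below are taken given that the all-zero codeword is sent. For $\mathcal H\subseteq\{1,\dots,n\}$, let $F_{\mathcal H}$ be the event that some codeword with weight in $\mathcal H$ is at least as likely as the all-zero codeword. Then $P_{{\rm e}|0}(h)\triangleq\Pr(F_{\{h\}})$ is the conditional error probability of the subcode formed by the all-zero codeword and the codewords of weight $h$, with ties counted as errors. For any tie-breaking rule,

$$P_{\rm e}\le \Pr\big(F_{\{1,\dots,n\}}\big)\le\sum_{h=1}^n P_{{\rm e}|0}(h). \tag{1}$$

Indeed, if a codeword $x$ is sent, negate the outputs in the positions where $x_i=1$. The new vector is distributed as the output for the all-zero codeword, and its likelihood under a codeword $c$ equals that of the old vector under $x+c$. This gives the first inequality, and the second is the union bound.

### B. Tilting Measures and Hölder's Inequality

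Let $L(y;j)\triangleq p(y|1;j)/p(y|0;j)$. Sums over $y$ run over the set $\mathcal Y_j=\{y:p(y|0;j)>0\}$ on which this ratio is defined. Including other outputs could only increase the upper bounds below. We use the conventions $0^0=\infty^0=1$ and $0\cdot\infty=0$.

A *tilting measure* $\psi(\cdot;j)$ is a probability mass function (or density) on the outputs of channel $j$. Since it is raised to non-positive powers, we take it to be positive on $\mathcal Y_j$. If zeros are admitted, the inequalities of Theorem 1 follow by applying them to $(\psi+\varepsilon p(\cdot|0;j))/(1+\varepsilon)$ and using monotone convergence as $\varepsilon\downarrow0$.

For random variables $X\ge0$ and $U>0$, and for $0<\rho\le1$, we have $X=(XU^{1-1/\rho})^\rho(XU)^{1-\rho}$. Hölder's inequality therefore gives

$$\mathbb E[X]\le\Big(\mathbb E\big[XU^{1-\frac1\rho}\big]\Big)^{\rho}\,\Big(\mathbb E[XU]\Big)^{1-\rho}. \tag{2}$$

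If $\rho<1$, $X>0$ and both sides are finite, equality holds only when $U$ is almost surely constant.

## III. BOUNDS FOR PARALLEL CHANNELS UNDER ML DECODING

### A. The DS2 Bound

The following is [6, Theorem 1], with existence and uniqueness added to its last item.

*Theorem 1 [The DS2 Bound for Parallel Channels and Its Optimal Tilting Measures]:* In the setting of Section II, let $\lambda\ge0$ and $0<\rho\le1$. For arbitrary tilting measures $\psi(\cdot;1),\dots,\psi(\cdot;J)$, define

$$\begin{aligned}
a&\triangleq\sum_{j=1}^J\alpha_j\sum_y\psi(y;j)^{1-\frac1\rho}\,p(y|0;j)^{\frac{1-\lambda\rho}{\rho}}\,p(y|1;j)^\lambda,\\
b&\triangleq\sum_{j=1}^J\alpha_j\sum_y\psi(y;j)^{1-\frac1\rho}\,p(y|0;j)^{\frac1\rho}.
\end{aligned}\tag{3}$$

- The error probability of the code (or ensemble) satisfies

$$P_{\rm e}\le\Big\{\sum_{h=1}^nA_h\,a^h\,b^{n-h}\Big\}^{\rho}. \tag{4}$$

- For $1\le h\le n$, let $\delta=h/n$ and $r(\delta)=(\ln A_h)/n$. The terms of (1) satisfy

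$$P_{{\rm e}|0}(h)\le (A_h)^\rho\,a^{h\rho}\,b^{(n-h)\rho}=e^{-nE^{\rm DS2}_\delta}, \tag{5}$$

$$E^{\rm DS2}_\delta\triangleq-\rho\, r(\delta)-\rho\delta\ln a-\rho(1-\delta)\ln b, \tag{6}$$

  where the exponential form applies whenever (6) is defined. The parameters and the tilting measures may be chosen separately for each $h$.

- Assume that

$$0<\sum_{j=1}^J\alpha_j\sum_yp(y|0;j)L(y;j)^{\lambda\rho}<\infty. \tag{7}$$

  For $k\ge0$, define on $\mathcal Y_j$ the tilting measures

$$\psi_k(y;j)=\beta_j\,p(y|0;j)\big[1+kL(y;j)^\lambda\big]^\rho, \tag{8}$$

$$\beta_j=\beta_j(k)=\Big(\sum_yp(y|0;j)\big[1+kL(y;j)^\lambda\big]^\rho\Big)^{-1}, \tag{9}$$

  and let $C(y;j)\triangleq\beta_j^{1-\frac1\rho}p(y|0;j)[1+kL(y;j)^\lambda]^{\rho-1}$. If $0<h<n$, the equation

$$k=\frac{\delta}{1-\delta}\cdot\frac{\sum_j\sum_y\alpha_jC(y;j)}{\sum_j\sum_y\alpha_jC(y;j)L(y;j)^\lambda} \tag{10}$$

  has exactly one solution $k>0$. The corresponding measures (8) minimize the bound (5) over all tilting measures, and for $\rho<1$ they are the only minimizers of $a^\delta b^{1-\delta}$, up to null sets. If $h=n$, the measures (8) approach the infimum of (5) as $k\to\infty$.

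*Proof:* Let $(S,Y)$ be the channel index and the output in one position, so that its law is $\alpha_jp(y|0;j)$. Put

$$T\triangleq L(Y;S)^\lambda,\qquad g\triangleq\frac{\psi(Y;S)}{p(Y|0;S)}.$$

Then

$$\mathbb E[g\,|\,S]\le1,\qquad a=\mathbb E\big[g^{1-\frac1\rho}\,T\big],\qquad b=\mathbb E\big[g^{1-\frac1\rho}\big]. \tag{11}$$

*1) The bounds.* The $n$ positions give independent copies $(g_i,T_i)$ of $(g,T)$, which are also independent of the code. On $F_{\mathcal H}$, some codeword $c$ with weight in $\mathcal H$ has $\prod_iT_i^{c_i}\ge1$. Apply (2) with $X$ the indicator of $F_{\mathcal H}$ and $U=\prod_ig_i$. Since $\mathbb E[XU]\le(\mathbb E[g])^n\le1$,

$$\Pr(F_{\mathcal H})^{\frac1\rho}\le\mathbb E\Bigg[\sum_{c\in\mathcal C:\ {\rm wt}(c)\in\mathcal H}\ \prod_{i=1}^ng_i^{1-\frac1\rho}\,T_i^{c_i}\Bigg]=\sum_{h\in\mathcal H}A_h\,a^h\,b^{n-h}. \tag{12}$$

The choices $\mathcal H=\{1,\dots,n\}$ and $\mathcal H=\{h\}$ give (4) and (5).

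*2) Optimality.* Condition (7) says that $0<\mathbb E[T^\rho]<\infty$. The measures (8) correspond to $g_k=\beta_S(1+kT)^\rho$. Put $w_k=g_k^{1-1/\rho}$, so that their values of $a$ and $b$ are the positive numbers $a_k=\mathbb E[w_kT]$ and $b_k=\mathbb E[w_k]$. Note that $w_k(1+kT)=\beta_S^{-1/\rho}g_k$.

Given arbitrary tilting measures, let $U=g/g_k$, $a'=\mathbb E[w_kTU]$ and $b'=\mathbb E[w_kU]$. By (11),

$$b'+ka'=\mathbb E\big[\beta_S^{-1/\rho}g\big]\le\mathbb E\big[\beta_S^{-1/\rho}\big]\triangleq\Phi(k). \tag{13}$$

Equality holds for $g=g_k$, so $b_k+ka_k=\Phi(k)<\infty$. Let $0<\delta<1$. The two double sums in (10) are $b_k$ and $a_k$, so (10) is equivalent to either one of the equalities

$$ka_k=\delta\,\Phi(k),\qquad b_k=(1-\delta)\,\Phi(k). \tag{14}$$

Suppose that they hold. Inequality (2), with $X=w_kT$ and with $X=w_k$, gives

$$1\le\Big(\frac a{a_k}\Big)^{\rho}\Big(\frac{a'}{a_k}\Big)^{1-\rho},\qquad 1\le\Big(\frac b{b_k}\Big)^{\rho}\Big(\frac{b'}{b_k}\Big)^{1-\rho}. \tag{15}$$

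By the inequality of arithmetic and geometric means, followed by (14) and (13),

$$\Big(\frac{a'}{a_k}\Big)^{\delta}\Big(\frac{b'}{b_k}\Big)^{1-\delta}\le\delta\,\frac{a'}{a_k}+(1-\delta)\frac{b'}{b_k}=\frac{ka'+b'}{\Phi(k)}\le1 .$$

Raising the inequalities (15) to the powers $\delta$ and $1-\delta$ and multiplying them therefore yields

$$a^\delta b^{1-\delta}\ge a_k^\delta\, b_k^{1-\delta}. \tag{16}$$

Hence every solution of (10) gives a global minimum of (5).

*3) Existence.* The ratio $b_k/\Phi(k)$ equals $1$ at $k=0$. It is continuous on $[0,\infty)$ by dominated convergence, because $(1+kT)^\rho\le1+k^\rho T^\rho$ and $(1+kT)^{\rho-1}\le1$. The last inequality and Jensen's inequality also give

$$b_k\le\mathbb E\Big[\big(\beta_S^{-1/\rho}\big)^{1-\rho}\Big]\le\Phi(k)^{1-\rho}.$$

Since $T$ is not almost surely zero, $\Phi(k)\to\infty$ as $k\to\infty$, and the ratio tends to $0$. It thus equals $1-\delta$ for some $k>0$, which is (14).

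*4) Uniqueness.* Let $\rho<1$. Equality in (16) forces equality in both parts of (15), so $U$ is a constant $u$. Then $a^\delta b^{1-\delta}=u^{1-1/\rho}a_k^\delta b_k^{1-\delta}$, whence $u=1$ and $\psi=\psi_k$. In particular, all solutions of (10) give the same pair $(a_k,b_k)$. This is also true for $\rho=1$, where $a$ and $b$ do not depend on $\psi$. By (10), this pair determines $k$.

*5) The weight $h=n$.* Only $a$ is to be minimized. Applying Hölder's inequality, conditionally on $S$, to $T^\rho=(g^{1-1/\rho}T)^\rho g^{1-\rho}$ gives

$$a\ge\mathbb E\Big[\big(\mathbb E[T^\rho|S]\big)^{\frac1\rho}\Big]. \tag{17}$$

On the other hand, $a_k\le\Phi(k)/k=\mathbb E\big[(\mathbb E[(k^{-1}+T)^\rho|S])^{1/\rho}\big]$, which tends to the right side of (17) as $k\to\infty$. $\blacksquare$

*Discussion.* Condition (7) is needed for (9) and (10) to be defined, and it excludes only cases with nothing to optimize. If the sum in (7) is zero, then $a=0$ for all tilting measures. If it is infinite, then $a=\infty$ for all of them by (17), whose proof does not use (7).

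The statement in [6] also lists $\rho=0$. As (3) contains $1/\rho$, this value has meaning only as a limit, and the bounds pass to such limits. The sums in [6] include a non-negative term for $h=0$, which (1) and (4) show to be unnecessary.

After optimization, each of the $n$ bounds (5) is at most the right side of (4), for any parameters and measures used in (4). The partition into subcodes thus costs at most a factor of $n$, and cannot reduce the error exponent.

### B. Evaluation of the Optimized Bound

It is proposed in [6] to solve the implicit equations by iteration. The next result justifies such an iteration, and also expresses the optimum as a minimum over one scalar. Let $H$ denote the binary entropy function in nats.

*Corollary 1 [Value and Computation of the Optimum]:* Let $\lambda\ge0$, $0<\rho\le1$ and $0<h<n$, and assume (7).

- The minimum of (5) over the tilting measures equals

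$$\big(A_he^{-nH(\delta)}\big)^\rho\ \min_{k>0}\ k^{-h\rho}\Big(\sum_{j=1}^J\alpha_j\,\beta_j(k)^{-\frac1\rho}\Big)^{n\rho}. \tag{18}$$

- Start from any $k>0$. Repeatedly compute the $\beta_j$ from (9), and replace $k$ by the right side of (10). The values of $k$ converge monotonically to the solution $k^*$ of (10).

*Proof:* For every $k>0$, the inequality of arithmetic and geometric means gives

$$a_k^\delta\, b_k^{1-\delta}=e^{-H(\delta)}k^{-\delta}\Big(\frac{ka_k}{\delta}\Big)^\delta\Big(\frac{b_k}{1-\delta}\Big)^{1-\delta}\le e^{-H(\delta)}k^{-\delta}\,\Phi(k).$$

By (14), equality holds at $k^*$, where the left side is minimal. This proves (18).

Next, apply (2) with $X=w_k(1+kT)$ and $U=g/g_k$. By (13), $\Phi(k)\le(b+ka)^\rho\Phi(k)^{1-\rho}$, so $b_k+ka_k\le b+ka$ for all tilting measures. We now use the usual exchange argument. For $0<k<l$,

$$b_k+ka_k\le b_l+ka_l,\qquad b_l+la_l\le b_k+la_k.$$

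Adding these inequalities gives $a_l\le a_k$, and the first one then gives $b_k\le b_l$. The iterated map $M(k)=\delta b_k/((1-\delta)a_k)$ is therefore non-decreasing. It is continuous, since $a_k=(\Phi(k)-b_k)/k$.

The sign of $M(k)-k$ is that of $b_k/\Phi(k)-(1-\delta)$. By Steps 3 and 4, it is positive for $k<k^*$ and negative for $k>k^*$. Thus $k<M(k)\le k^*$ in the first case, and $k^*\le M(k)<k$ in the second. The iterates are monotone and converge to a positive fixed point, which must be $k^*$. $\blacksquare$

### C. The 1961 Gallager Bound

The proof of (12) uses only $g>0$ and $\mathbb E[g]\le1$, which is weaker than the condition $\mathbb E[g|S]\le1$ in (11). This permits the substitution which links the DS2 and 1961 Gallager bounds for a single channel [1], [9].

*Corollary 2 [The 1961 Gallager Bound for Parallel Channels]:* In the setting of Section II, let $r<0<s$ and $\rho=s/(s-r)$. For positive functions $f(\cdot;j)$, define

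$$G(t)\triangleq\sum_{j=1}^J\alpha_j\sum_yp(y|0;j)^{1-t}f(y;j)^t,\qquad Z\triangleq\sum_{j=1}^J\alpha_j\sum_y\big[p(y|0;j)p(y|1;j)\big]^{\frac{1-r}2}f(y;j)^r .$$

If $G(s)<\infty$, then

$$P_{\rm e}\le\Big\{\sum_{h=1}^nA_h\,Z^h\,G(r)^{n-h}\Big\}^\rho\,G(s)^{n(1-\rho)}. \tag{19}$$

*Proof:* Take $\lambda=(1-r)/2$ and $g=\big(f(Y;S)/p(Y|0;S)\big)^s/G(s)$, so that $\mathbb E[g]=1$. Since $1-1/\rho=r/s$, the expectations $a$ and $b$ in (11) equal $Z\,G(s)^{(1-\rho)/\rho}$ and $G(r)\,G(s)^{(1-\rho)/\rho}$. Substitute them in (12) with $\mathcal H=\{1,\dots,n\}$. $\blacksquare$

*Discussion.* Inequality (19) is the bound of [5], as quoted in [6, Theorem 2], without its leading factor $e^{H(\rho)}\ge1$. It is observed in [6] that for $J>1$ the generalized DS2 bound need not be the tighter of the two. The proof shows where they differ: the function $g$ behind (19) is normalized on average over the channels, whereas Theorem 1 normalizes each channel separately. Both bounds are instances of (12).
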